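# Limit Laws and Faster-than-Oracle Rates for the LASSO with Heavy-Tailed Errors and Many Irrelevant Regressors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the LASSO in the model
$$Y=X\beta+\xi,$$
where $\beta$ is fixed and sparse and the errors are i.i.d. with regularly varying tails of index $\alpha\in(1,2)$. The customary benchmark is an oracle who runs least squares on the true support, with error $n^{1/\alpha-1+o(1)}$ and an $\alpha$-stable limit. We ask whether the oracle is right to discard the irrelevant regressors.

Let $X$ be independent of $\xi$, with i.i.d. symmetric entries that have power tails of index $\gamma>4$. Let $p=n^{a+o(1)}$ with $1<a<\gamma/2$, and suppose $\alpha\ne\gamma':=\gamma/(\gamma-1)$. We show that the irrelevant regressors turn the squared loss into an explicit loss of Huber type. For an explicit range of penalties, the ordinary LASSO then estimates the nonzero coefficients faster than the oracle by a power of $n$. Under one more restriction on the exponents, its centered limit law is Gaussian if $\alpha>\gamma'$, and stable of index $2\alpha/\gamma'$ if $\alpha<\gamma'$. The square root LASSO attains the best exponent in this range without knowing $\alpha$ or $\gamma$.

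## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\alpha,\ \gamma$ | tail indices of the errors and of the design |
| $S,\ s,\ e$ | support of $\beta$, its size, and $\operatorname{sign}\beta_S$ |
| $W,\ q$ | the irrelevant columns $X_{S^c}$, and their number $p-s$ |
| $W_0$ | an independent copy of a column |
| $\hat\beta,\ \tilde\beta$ | LASSO and square root LASSO solutions |
| $\Vert\cdot\Vert$ | Euclidean norm (operator norm for matrices) |
| $u_n\ll v_n$ | $u_n/v_n\to0$ |
| w.h.p. | with probability tending to one |
| $\rightsquigarrow$ | weak convergence |

## 1. INTRODUCTION

We observe $X\in\mathbb R^{n\times p}$ and $Y=X\beta+\xi$, and we estimate $\beta$ by any solution
$$\hat\beta\in\arg\min_u\Big[\tfrac12\|Y-Xu\|^2+\lambda\|u\|_1\Big].\tag{1.1}$$

For fixed $p$ and errors with an $\alpha$-moment, Chatterjee and Lahiri [5] obtained almost sure rates governed by $n^{1/\alpha-1}$. Goldsmith [9] studied regularly varying errors and stable limits, and then allowed $p$ to increase. Section 4.2 of [9] compares the LASSO with least squares on the true support, and Section 5 seeks the same rate for the square root LASSO. In both places the irrelevant regressors are a cost, and the aim is to lose little against the oracle.

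The oracle, however, cannot defend itself against an outlier. The LASSO can: it may fit a large $\xi_i$ with irrelevant columns that happen to be large in row $i$. So we ask:

> Can the irrelevant regressors make the LASSO converge faster than the oracle, and what do they do to its limit law?

We answer this for fixed sparse $\beta$ and i.i.d. symmetric designs with power tails of index $\gamma>4$, independent of the errors. Suppose $p=n^{a+o(1)}$, $1<a<\gamma/2$ and $\alpha\neq\gamma'$, and put
$$\theta_*=\frac1\alpha-\Big(\frac2{\max(\alpha,\gamma')}-1\Big)\frac{a-1}{\gamma-2}.$$
With $\lambda=n^\theta$ and $\theta_*<\theta<1/\alpha$, the error on the support has exact order $n^{\theta-1}$. The square root LASSO attains $n^{\theta_*-1+o(1)}$.

For example, take $\alpha=3/2$ and $n^3$ Student $t_8$ regressors. The oracle's exponent is $-1/3$, and the square root LASSO's is $-4/9$. If $\alpha>\gamma'$, the exponent tends to $-1/2$ as $a\uparrow\gamma/2$.

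Section 2 studies the irrelevant columns, and Section 3 identifies the loss that they create. Section 4 proves a central limit theorem for deterministic noise vectors, and Section 5 specializes it to regularly varying errors. The main results are Theorems 4.1.1 and 5.1.2.

### 1.1 Outliers and Extra Columns

The weakness of squared loss under infinite variance is studied in [8] for fixed designs, and in [2] for Gaussian designs with $p$ proportional to $n$. A known remedy is to append a multiple of the identity matrix to $X$, which turns (1.1) into penalized Huber regression [6, 18]. We append nothing, and a typical column of our design has all its entries much smaller than its norm.

Other effects of random columns are known. They can act as a ridge penalty [11]. Splitting the regressors into an estimating part and a noise-absorbing part is a standard idea for interpolating estimators; see [1]. Lecué and Mendelson [12] showed that spiky columns can make basis pursuit fail.

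Closest to our mechanism is the theorem of Guédon, Krahmer, Kümmerle, Mendelson and Rauhut [10]. It shows that the convex hull of random columns contains a deterministic body, which can be much larger for heavy-tailed entries. This gives error bounds for basis pursuit up to constants. Proposition 3.1.1 is an asymptotically exact counterpart for the penalized problem and a fixed vector, and exactness is what a limit theorem requires.

Our centering is that of the debiased LASSO [21], whose normality for Gaussian designs is treated in [3]. For a Gaussian design, rotation invariance shows that the law of the solution depends on $\xi$ only through $\|\xi\|$, so outliers get no special treatment. To our knowledge, the loss, rates and limit laws below are new.

### 1.2 The Design and Two Inequalities

The support $S\neq\emptyset$ and the values $\beta_S$ do not depend on $n$. We assume throughout:

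**(A1)** The entries of $X$ are i.i.d. copies of a symmetric variable $w$, with $Ew^2=1$ and $P\{|w|>t\}\sim ct^{-\gamma}$ for some $c>0$ and $\gamma>4$.

**(A2)** $n\ll p\le n^{\gamma/2-\epsilon}$ for some $\epsilon>0$.

Constants $C$ do not depend on $n$ and may change from line to line.

**Theorem 1.2.1** (Fuk–Nagaev [14]). *If the $U_i$ are independent and centered and $m\ge2$, then*
$$P\Big\{\Big|\sum U_i\Big|>t\Big\}\le C_mt^{-m}\sum E|U_i|^m+2\exp\Big(-c_mt^2\Big/\sum EU_i^2\Big).$$

**Theorem 1.2.2** (Oliveira [16]). *Let $U_1,\dots,U_n\in\mathbb R^m$ be i.i.d., with $EU_1U_1^T=I$ and $E\langle u,U_1\rangle^4\le K^2\|u\|^4$ for all $u$. With probability at least $1-\delta$, for all $u$,*
$$\frac1n\sum_i\langle u,U_i\rangle^2\ge\Big(1-CK\sqrt{\frac{m+2\log(2/\delta)}n}\Big)\|u\|^2,$$
*where $C$ is absolute.*

Let $N$ be a deterministic set of $n-o(n)$ rows, and let $m_n\ll n/\log n$. A union bound over supports shows that w.h.p.
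$$\|(Xu)_N\|^2\ge(1-o(1))\,n\|u\|^2\quad\text{for all $m_n$-sparse }u.\tag{1.2}$$

### 1.3 Profiling the LASSO

For $z\in\mathbb R^n$, define
$$F_\lambda(z)=\min_{v\in\mathbb R^q}\Big[\tfrac12\|z-Wv\|^2+\lambda\|v\|_1\Big].$$
Then $\hat\beta_S-\beta_S$ minimizes the convex function
$$\Phi(d)=F_\lambda(\xi-X_Sd)+\lambda\|\beta_S+d\|_1.\tag{1.3}$$
So $F_\lambda$ is the loss that the relevant coefficients see.

We use the standard dual description [20]. For any minimizer $v$, the residual $r=r_\lambda(z)=z-Wv$ is the projection of $z$ onto $\{r:\|W^Tr\|_\infty\le\lambda\}$. It is also the gradient of $F_\lambda$ at $z$. Moreover,
$$F_\lambda(z)=\tfrac12\|r\|^2+\lambda\|v\|_1=\langle r,z\rangle-\tfrac12\|r\|^2,\tag{1.4}$$
and $\langle W_j,r\rangle=\lambda\operatorname{sign}v_j$ whenever $v_j\ne0$. Since $r_\lambda$ is a projection,
$$\|r_\lambda(z)-r_\lambda(z')\|^2\le\langle r_\lambda(z)-r_\lambda(z'),z-z'\rangle.\tag{1.5}$$
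Adding the variational inequalities at two penalties gives $\langle r_{\lambda'}-r_\lambda,\ r_{\lambda'}/\lambda'-r_\lambda/\lambda\rangle\le0$. Hence
$$\|r_{\lambda'}(z)-r_\lambda(z)\|\le|\lambda'/\lambda-1|\,\|r_\lambda(z)\|.\tag{1.6}$$

## 2. THE IRRELEVANT COLUMNS

### 2.1 One Big Jump

Call a column *short* if its squared norm is at most $40n$, and *long* otherwise. Part (i) below is a weighted form of the classical principle of one big jump [14].

**Lemma 2.1.1.** *Let $m_n\gg\sqrt{\log n}$. As $n\to\infty$, uniformly over $\rho\in\mathbb R^n\setminus\{0\}$ and $t\ge m_n\|\rho\|$:*

*(i) $P\{|\langle W_0,\rho\rangle|>t\}\sim c\|\rho\|_\gamma^\gamma t^{-\gamma}$.*

*(ii) $\|\rho\|_\gamma^\gamma t^{-\gamma}\le CP\{|\langle W_0,\rho\rangle|>t,\ W_0\text{ short}\}+n^{1-\gamma/2}\|\rho\|^2t^{-2}$.*

*(iii) $P\{W_0\text{ long}\}\le Cn^{1-\gamma/2}$.*

*Proof.* Write $W_0=(w_i)$, $a_i=w_i\rho_i$, $A_i=\sum_{l\ne i}a_l$ and $\pi=c\|\rho\|_\gamma^\gamma t^{-\gamma}=o(1)$. For fixed $\eta>0$,
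$$\sum_iP\{|a_i|>\eta t\}\sim\eta^{-\gamma}\pi,\qquad \max_iP\{|A_i|>\eta t\}\to0,$$
the second by Chebyshev's inequality.

(i) Fix $\eta\in(0,1)$. If $|\sum a_i|>t$, then one of the following occurs:

- some $|a_i|>(1-\eta)t$;
- for some $i$, both $|a_i|>\eta t$ and $|A_i|>\eta t$;
- $|\sum_i a_i1\{|a_i|\le\eta t\}|>t$.

The first two together have probability at most $((1-\eta)^{-\gamma}+o(1))\pi$. By Theorem 1.2.1 with $m=\gamma+1$, the third has probability at most $C\eta\pi+2\exp(-c_mt^2/\|\rho\|^2)$. Hölder's inequality gives $\pi\ge cn^{1-\gamma/2}(\|\rho\|/t)^\gamma$, so the exponential is $o(\pi)$.

For the lower bound, the events
$$\{|a_i|>(1+\eta)t,\ |A_i|\le\eta t,\ \max_{l\ne i}|a_l|\le t\}$$
are disjoint, and their total probability is $((1+\eta)^{-\gamma}+o(1))\pi$. Let $\eta\to0$.

(ii) For each $i$ with $|\rho_i|\ge t/\sqrt n$, consider the event
$$\Big\{2t<|a_i|\le6t,\ |A_i|\le t,\ \max_{l\ne i}|a_l|\le t,\ \sum_{l\ne i}w_l^2\le4n\Big\}.$$
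These events are disjoint, and the $i$th has probability at least $|\rho_i/t|^\gamma/C$. On each of them, $W_0$ is short and $|\langle W_0,\rho\rangle|>t$. The remaining indices contribute at most $n^{1-\gamma/2}\|\rho\|^2t^{-2}$ to $\sum|\rho_i/t|^\gamma$.

(iii) We have $P\{\max_i w_i^2>n\}\le Cn^{1-\gamma/2}$. Apply Theorem 1.2.1, with $m=\gamma$ and $t=n$, to the centered versions of $w_i^21\{w_i^2\le n\}$. ∎

Let $L$ index the long columns of $W$. By (iii),
$$E|L|\le Cpn^{1-\gamma/2}\le Cn^{1-\epsilon}.\tag{2.1}$$

### 2.2 Sparsity

In this subsection, $\log n\ll\mu\ll\sqrt n$ and $k=n/\mu^2$.

The usual bounds on the number of selected variables involve upper sparse eigenvalues, which the large entries of $W$ inflate. We use instead the perceptron argument [15], together with a union bound of sample compression type [13].

**Lemma 2.2.1.** *W.h.p. the following holds for every $y\in\mathbb R^n$ with $\|y\|\le2\gamma/\mu$. If $|\langle W_j,y\rangle|\le1$ for all but at most one $j$, then at most $Ck\log n$ short columns satisfy $|\langle W_j,y\rangle|\ge1$.*

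*Proof.* Start from $y'=0$. While some short column has $|\langle W_j,y-y'\rangle|>1/2$, add $\pm W_j/(80n)$ to $y'$, using the sign of that inner product. Each step lowers $\|y-y'\|^2$ by at least $1/(160n)$. So we stop within $K=\lceil640\gamma^2k\rceil$ steps, with
$$\|y'\|\le4\gamma/\mu,\qquad|\langle W_j,y-y'\rangle|\le\tfrac12\quad\text{for all short }W_j.$$

There are at most $(2q+1)^K$ signed index sequences of length at most $K$. Fix one, and condition on the columns it uses. These determine a vector $y'$; suppose that $\|y'\|\le4\gamma/\mu$. Among the other columns, let $N_1$ count the short ones with $|\langle W_j,y'\rangle|>2$, and let $N_2$ count all those with $|\langle W_j,y'\rangle|>1/4$.

Both counts are conditionally binomial. By Lemma 2.1.1(i) and (ii), their means satisfy
$$m_2\le Cm_1+Cqn^{1-\gamma/2}\mu^{-2}\le C(m_1+k).$$
Chernoff's bounds give $m_1\le2N_1+8x$ and $N_2\le2m_2+x$, except with probability $2e^{-x}$. Take $x=2K\log(2q+1)$. Then w.h.p., for all these sequences at once,
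$$N_2\le C(N_1+k\log n).$$

For the sequence produced from $y$, we have $N_1\le1$. A short column with $|\langle W_j,y\rangle|\ge1$ is either used in the sequence or counted by $N_2$. ∎

Apply the lemma to a residual divided by its penalty. Whenever this vector has norm at most $2\gamma/\mu$, every corresponding minimizer $v$ satisfies
$$\operatorname{supp}v\subset L\cup A\quad\text{for some $A$ with }|A|\le Ck\log n.\tag{2.2}$$
By (2.1), w.h.p. these supports have size $o(n/\log n)$, so (1.2) applies to such vectors and to their differences.

**Lemma 2.2.2.** *Let $P_A$ be the projection onto the span of $\{W_j:j\in L\cup A\}$. For each fixed $C$,*
$$\max_{|A|\le Ck\log n}\|P_AX_S\|^2=O_P(n\delta_n),\qquad\delta_n:=\Big(\frac{\log n}\mu\Big)^{2-4/\gamma}+\frac p{n^{\gamma/2}}\to0.$$

*Proof.* Let $x$ be a column of $X_S$; it is independent of $W$. Write $P_A=P_\emptyset+Q_A$, where $Q_A$ is a projection of rank at most $|A|$. We have $E\|P_\emptyset x\|^2\le E|L|$, which is bounded in (2.1).

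Split $x=x'+x''$, where $x'$ keeps the entries of modulus at most $U$. Then $E\|x''\|^2\le CnU^{2-\gamma}$.

Given $W$, choose a $1/2$-net of the unit sphere in the range of each $Q_A$. Together these nets can be taken to have at most $\exp(Ck\log^2n)$ points. The entries of $x'$ are centered and bounded, so Hoeffding's inequality gives
$$\max_A\|Q_Ax'\|^2=O_P(U^2k\log^2n).$$
Take $U=(\mu/\log n)^{2/\gamma}$. ∎

## 3. THE IMPLICIT LOSS

In Sections 3 and 4, the noise $\xi\in\mathbb R^n\setminus\{0\}$ and the penalty $\lambda$ are deterministic and may depend on $n$.

Let $\psi$ be the inverse of $t\mapsto t+|t|^{\gamma-2}t$, and set
$$\ell(y)=\max_t\Big[ty-\frac{t^2}2-\frac{|t|^\gamma}\gamma\Big]=\frac{\psi(y)^2}2+\frac{\gamma-1}\gamma|\psi(y)|^\gamma,$$
$$g(y)=2\big(y\psi(y)-\ell(y)\big)=\psi(y)^2+\frac2\gamma|\psi(y)|^\gamma.$$
The loss $\ell$ behaves like $y^2/2$ near $0$ and grows only like $|y|^{\gamma'}$. As $\gamma\to\infty$, it becomes Huber's loss.

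We have $\ell'=\psi$ and $g'=2y\psi'$. For $y>0$, we also have $\psi/(\gamma-1)\le y\psi'\le\psi$. It follows that
$$g\le2\ell\le\gamma g,\qquad g\le y\psi\le\frac\gamma2g,\qquad\frac2{\gamma-1}\le\frac{yg'(y)}{g(y)}\le\gamma.\tag{3.1}$$

Define
$$h=\Big(\frac{c\gamma}{(\gamma-1)(\gamma-2)}\cdot\frac pn\Big)^{1/(\gamma-2)},\qquad T=\frac\lambda h,$$
$$H(\xi)=T^2\sum_i\ell(\xi_i/T),\qquad\sigma^2=T^2\sum_ig(\xi_i/T).$$
By (A2), $1\ll h\ll\sqrt n$. Errors much larger than $T$ will be mostly absorbed. Our condition on the noise is:

**(A3)** The ratio $\mu:=\lambda/\sigma$ satisfies $\log n\ll\mu\ll h$.

By (3.1), this condition is unaffected if $\xi$, $\lambda$ or $h$ is multiplied by a constant. We keep the notation $k=n/\mu^2$, so $k\to\infty$.

### 3.1 Convergence of the Objective

Put $\rho_i=T\psi(\xi_i/T)$ and $G(z)=T^{2-\gamma}\|z\|_\gamma^\gamma/\gamma$. Then
$$H(\xi)=\tfrac12\|\rho\|^2+(\gamma-1)G(\rho),\qquad\sigma^2=\|\rho\|^2+2G(\rho).$$
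Let $D=(|\langle W_0,z\rangle|-\lambda)_+$. Integrating Lemma 2.1.1(i) over $t\ge\lambda$ gives, uniformly over $0<\|z\|\le2\sigma$,
$$\frac qnED^2\sim2G(z),\qquad\frac qn\lambda ED\sim(\gamma-2)G(z),\qquad\frac qnED^4\le C\lambda^2G(z).\tag{3.2}$$

**Proposition 3.1.1.** *Under (A1)–(A3), $EF_\lambda(\xi)\le(1+o(1))H(\xi)$, and $F_\lambda(\xi)/H(\xi)\to1$ in probability.*

*Proof. Upper bound.* Let
$$u_{ij}=\operatorname{sign}(W_{ij}\rho_i)\,(|W_{ij}\rho_i|-\lambda)_+.$$
These variables are independent and symmetric, and
$$\rho_iW_{ij}u_{ij}=u_{ij}^2+\lambda|u_{ij}|.$$
Apply (3.2) to the vector whose only nonzero coordinate is $\rho_i$. Uniformly over $i$ with $\rho_i\ne0$,
$$\frac qnE[W_{ij}u_{ij}]\sim T^{2-\gamma}|\rho_i|^{\gamma-2}\rho_i=\xi_i-\rho_i,\qquad\frac qnE[W_{ij}^2u_{ij}^2]\le C\lambda^2|\rho_i/T|^{\gamma-2}.$$

So there are numbers $c_i$, tending to $1$ uniformly, for which the trial vector $v_j=n^{-1}\sum_ic_iu_{ij}$ satisfies $E[Wv]=\xi-\rho$ exactly. Independence of the columns gives
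$$\sum_i\operatorname{Var}(Wv)_i\le\frac q{n^2}\sum_ic_i^2E[W_{i1}^2u_{i1}^2]+\frac qn\sum_ic_i^2Eu_{i1}^2.$$
Since $2\le\gamma-2\le\gamma$, we have $\sum|\rho_i/T|^{\gamma-2}\le C\sigma^2/T^2$. The first term is therefore at most $C\sigma^2h^2/n=o(\sigma^2)$. The second is $(2+o(1))G(\rho)$.

By (3.2) again, $\lambda E\|v\|_1\le(\gamma-2+o(1))G(\rho)$. Adding these contributions,
$$EF_\lambda(\xi)\le\tfrac12\|\rho\|^2+(\gamma-1)G(\rho)+o(\sigma^2)=(1+o(1))H(\xi).$$

*Lower bound.* Now let $v$ be a minimizer. We may work on the event $F_\lambda(\xi)\le H(\xi)$. There $\|r_\lambda(\xi)\|^2\le\gamma\sigma^2$, so (2.2) applies.

Fix $\eta\in(0,1)$, and let $N=\{i:|\xi_i|\le\eta T\}$. Its complement has size at most $\sigma^2/(T^2g(\eta))=o(n)$. Define $z_i=\xi_i$ on $N$ and $z_i=\rho_i$ elsewhere, so that $|z_i|\le2|\rho_i|$. We have
$$\tfrac12\|\xi-Wv\|^2=\langle z,\xi-Wv\rangle-\tfrac12\|z\|^2+\tfrac12\|\xi-z-Wv\|^2.$$
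The last term is at least $\tfrac12\|(Wv)_N\|^2$, which is at least $(1-o(1))n\|v\|^2/2$ by (1.2). Add $\lambda\|v\|_1$ and minimize the resulting bound over each $v_j$ separately:
$$F_\lambda(\xi)\ge\langle z,\xi\rangle-\tfrac12\|z\|^2-\frac{1+o(1)}{2n}\sum_j\big(|\langle W_j,z\rangle|-\lambda\big)_+^2.$$

The vector $z$ is deterministic. By (3.2), the sum divided by $2n$ has mean $(1+o(1))G(z)$ and variance at most $C\lambda^2\sigma^2/n=o(\sigma^4)$. Hence
$$F_\lambda(\xi)\ge\langle z,\xi\rangle-\tfrac12\|z\|^2-G(z)-o_P(\sigma^2).$$
Write $y_i=\xi_i/T$. A row outside $N$ contributes exactly $T^2\ell(y_i)$ to the right side. A row in $N$ contributes
$$T^2\big(y_i^2/2-|y_i|^\gamma/\gamma\big)\ge(1-\eta^{\gamma-2})T^2\ell(y_i).$$
Since $\eta$ is arbitrary, $E(1-F_\lambda/H)_+\to0$. The upper bound then gives $E(F_\lambda/H-1)_+\to0$. ∎

### 3.2 The Residual

Write $r=r_\lambda(\xi)$.

**Lemma 3.2.1.** *Under (A1)–(A3), $\|r\|/\sigma\to1$ in probability.*

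*Proof.* Proposition 3.1.1 applies to $t\xi$ for each fixed $t>0$. The function $t\mapsto F_\lambda(t\xi)$ is convex, with derivative $\langle r,\xi\rangle$ at $1$. The function $t\mapsto H(t\xi)$ has derivative $\langle\rho,\xi\rangle$ at $1$, and by (3.1) its second derivative is at most $C\sigma^2$ on $[1/2,2]$.

Comparing difference quotients on both sides of $1$ gives $\langle r,\xi\rangle=\langle\rho,\xi\rangle+o_P(\sigma^2)$. By (1.4),
$$\|r\|^2=2\langle\rho,\xi\rangle-2H(\xi)+o_P(\sigma^2)=\sigma^2+o_P(\sigma^2).\qquad∎$$

An ordinary M-estimator with score $\psi$ would involve only the term $\|\rho\|^2$ of $\sigma^2$. In the construction above, the extra term $2G(\rho)$ is the noise that the selected columns add to the other rows.

Let $F^{(j)}$ and $r^{(j)}$ denote the value and the residual when column $j$ is deleted.

**Lemma 3.2.2.** *Under (A1)–(A3),*
$$\|r\|_\infty=o_P(\sigma),\qquad\max_j|\langle W_j,r^{(j)}(\xi)\rangle|=O_P(\lambda k^{1/\gamma}).$$

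*Proof.* Let $v$ be a minimizer, and put $Z_j=|\langle W_j,r^{(j)}(\xi)\rangle|$. Since $r=r^{(j)}(\xi-v_jW_j)$, inequality (1.5) gives
$$Z_j\le\lambda+|v_j|\,\|W_j\|^2.$$
So a short column with $Z_j>2\lambda$ has $|v_j|\ge\lambda/(40n)$.

Fix $M$, and let $B_j=\{F^{(j)}(\xi)\le M\sigma^2\}$. This event is independent of $W_j$. It implies both $\lambda\|v\|_1\le M\sigma^2$ and $\|r^{(j)}(\xi)\|^2\le2M\sigma^2$. Therefore
$$\sum_j1\{B_j,\ W_j\text{ short},\ Z_j>2\lambda\}\le40Mk.$$
Take expectations, and apply Lemma 2.1.1(ii) conditionally on the other columns:
$$\sum_jE\big[\|r^{(j)}(\xi)\|_\gamma^\gamma;B_j\big]\le CMk\lambda^\gamma.\tag{3.3}$$
By Lemma 2.1.1(i), for $t\ge\lambda$,
$$\sum_jP\{B_j,\ Z_j>t\}\le CMk(\lambda/t)^\gamma.$$

Split the columns into two halves. Each $F^{(j)}(\xi)$ is at most the larger of the two values obtained from one half alone. Both values have mean $O(\sigma^2)$ by Proposition 3.1.1. So all the $B_j$ hold with probability at least $1-C/M$, and the second claim follows.

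For the first claim, apply (3.3) to a matrix with one extra column. Its summands are equal, and deleting the extra column gives $r$. Thus
$$\|r\|_\gamma^\gamma=O_P(k\lambda^\gamma/q)=O_P(\sigma^2T^{\gamma-2}).$$
This is $o_P(\sigma^\gamma)$, because $T/\sigma=\mu/h\to0$. ∎

## 4. FIXED NOISE VECTORS, INCREASING NUMBER OF REGRESSORS

### 4.1 LASSO

The central limit theorem needs $\mu\delta_n\to0$, which is the following condition.

**(A4)** $(\log n)^{(2\gamma-4)/(\gamma-4)}\ll\mu\ll n^{\gamma/2}/p$.

**Theorem 4.1.1.** *Assume (A1)–(A3) and $\lambda\ll n$. Let $\hat\beta$ solve (1.1) at a possibly random penalty $\hat\lambda$, with $\hat\lambda/\lambda\to1$ in probability.*

*(i) In probability,*
$$\frac n\lambda(\hat\beta_S-\beta_S)\to-e,\qquad\frac{\|Y-X\hat\beta\|}\sigma\to1.$$

*(ii) If (A4) also holds, then*
$$\frac{n(\hat\beta_S-\beta_S)+\hat\lambda e}\sigma\rightsquigarrow N(0,I_s).$$

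*(iii) If $\hat\lambda=\lambda$, then*
$$\|\hat\beta-\beta\|_\infty=O_P\Big(\frac\lambda nk^{1/\gamma}\Big),\qquad\lambda\|\hat\beta_{S^c}\|_1=(\gamma-2)G(\rho)+o_P(\sigma^2).$$

*Proof. The cross term.* The residual $r=r_\lambda(\xi)$ is independent of $X_S$. Lemmas 3.2.1 and 3.2.2, with Lindeberg's theorem applied conditionally on $W$, give
$$Z_n:=X_S^Tr/\sigma\rightsquigarrow N(0,I_s).$$

Choose $\epsilon_n\to0$ so that w.h.p. $\hat\lambda\in I_n=[(1-\epsilon_n)\lambda,(1+\epsilon_n)\lambda]$. By (1.6), the curve $\lambda'\mapsto r_{\lambda'}(\xi)$ on $I_n$ is Lipschitz and has length at most $C\epsilon_n\|r\|$. It is independent of $X_S$, and $E\|X_S^Tz\|\le\sqrt s\|z\|$ for fixed $z$. Integrating its derivative gives
$$\sup_{\lambda'\in I_n}\|X_S^Tr_{\lambda'}(\xi)-\sigma Z_n\|=o_P(\sigma).\tag{4.1}$$

*The curvature.* The following estimates are uniform over $\lambda'\in I_n$ and $\|d\|\le2\sqrt s\,\lambda/n$. First, $\|X_Sd\|=O_P(\lambda/\sqrt n)=o_P(\sigma)$. By (1.5) and (1.6),
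$$\|r_{\lambda'}(\xi-X_Sd)-r\|=o_P(\sigma).\tag{4.2}$$
So w.h.p. (2.2) holds for all the corresponding minimizers. Write
$$r_{\lambda'}(\xi-X_Sd)=r_{\lambda'}(\xi)-X_Sd+\Delta.$$
The vector $\Delta$ is a difference of two fitted vectors $Wv$. It therefore lies in the range of some $P_A$ with $|A|\le Ck\log n$.

Inequality (1.5) says that $\|\Delta\|^2\le\langle\Delta,X_Sd\rangle$. Hence $\|\Delta\|\le\|P_AX_Sd\|$, and by Lemma 2.2.2,
$$\|X_S^T\Delta\|\le\|P_AX_S\|^2\|d\|=O_P(\lambda\delta_n).$$
Also $X_S^TX_S=nI+O_P(\sqrt n)$. Together with (4.1), this gives
$$X_S^Tr_{\lambda'}(\xi-X_Sd)=\sigma Z_n-nd+O_P(\lambda\delta_n)+o_P(\sigma).$$

*Parts (i) and (ii).* Since $\lambda\ll n$, the signs of $\beta_S+d$ equal $e$ throughout the ball for large $n$. There the function (1.3), at penalty $\hat\lambda$, has gradient
$$\nabla\Phi(d)=nd+\hat\lambda e-\sigma Z_n+O_P(\lambda\delta_n)+o_P(\sigma).$$
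This equals $nd+\lambda e+o_P(\lambda)$, so w.h.p. $\langle\nabla\Phi(d),d\rangle>0$ on the boundary of the ball. By convexity, every minimizer lies inside, where the gradient must vanish. Thus
$$n(\hat\beta_S-\beta_S)+\hat\lambda e=\sigma Z_n+O_P(\lambda\delta_n)+o_P(\sigma).$$
This and (4.2) prove (i). Under (A4) we have $\lambda\delta_n=o(\sigma)$, which proves (ii).

*Part (iii).* Let $v$ minimize the problem defining $F_\lambda(\xi)$, and put $t=M\lambda k^{1/\gamma}$. By Lemma 3.2.2, the event $\max_j|\langle W_j,r^{(j)}(\xi)\rangle|\le t$ has probability close to one when $M$ is large. We work on this event and on the events of high probability already used.

Suppose that $v_j>3t/n$ for some $j$; the negative case is symmetric. Fix the $j$th coefficient at $v_j-3t/n$ and minimize over the others. Call the result $v'$, with residual $r'$.

By (1.5), the function $x\mapsto\langle W_j,r^{(j)}(\xi-xW_j)\rangle$ is nonincreasing. It is at most $t$ at $x=0$ and equals $\lambda$ at $x=v_j$. So (1.5) also gives
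$$\|r'-r\|^2\le\frac{3t}n\langle W_j,r'-r\rangle\le\frac{3t^2}n=3M^2\sigma^2k^{2/\gamma-1}=o(\sigma^2).$$
The vector $r'/\lambda$ satisfies every constraint except possibly the $j$th, so Lemma 2.2.1 shows that $v'$ is sparse. Then (1.2) gives
$$\|r'-r\|^2=\|W(v-v')\|^2\ge(9-o(1))t^2/n,$$
a contradiction. Hence $\|v\|_\infty=O_P(\lambda k^{1/\gamma}/n)$.

Next, $\|W(\hat\beta_{S^c}-v)\|=\|\Delta\|=O_P(\lambda/\sqrt n)$. By (1.2), $\|\hat\beta_{S^c}-v\|=O_P(\lambda/n)$. With (i), this proves the first assertion.

Finally, by (4.2), replacing $\xi$ with $\xi-X_S(\hat\beta_S-\beta_S)$ changes both $F_\lambda$ and $\|r_\lambda\|^2$ by $o_P(\sigma^2)$. By (1.4),
$$\lambda\|\hat\beta_{S^c}\|_1=H(\xi)-\sigma^2/2+o_P(\sigma^2)=(\gamma-2)G(\rho)+o_P(\sigma^2).\qquad∎$$

### 4.2 The Square Root LASSO

The square root LASSO [4] is
$$\tilde\beta\in\arg\min_u\big[\|Y-Xu\|+\mu\|u\|_1\big].\tag{4.3}$$
Its penalty prescribes the ratio in (A3) directly. Given $\mu$ and $\xi\ne0$, let $\lambda(\xi)$ be the unique solution of $\lambda=\mu\sigma$, that is, of
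$$\sum_ig(h\xi_i/\lambda)=h^2/\mu^2.\tag{4.4}$$

**Theorem 4.2.1.** *Assume (A1), (A2), $\log n\ll\mu\ll h$ and $\lambda(\xi)\ll n$. Then w.h.p. $\tilde\beta$ solves (1.1) at $\hat\lambda=\mu\|Y-X\tilde\beta\|$, and $\hat\lambda/\lambda(\xi)\to1$ in probability. Consequently Theorem 4.1.1(i) holds for $\tilde\beta$, and so does (ii) under (A4).*

*Proof.* We use the joint minimization over scale from [19]. For $x>0$, put
$$J(x)=\min_u\Big[\frac\mu{2x}\|Y-Xu\|^2+\frac x{2\mu}+\mu\|u\|_1\Big].$$
The minimizers are the LASSO solutions at penalty $x$; let $R_x$ be their residual norm. The function $J$ is convex, and
$$J'(x)=\frac1{2\mu}\Big(1-\frac{\mu^2R_x^2}{x^2}\Big).$$
By the inequality of arithmetic and geometric means, $J$ is bounded below by the minimum in (4.3). Taking $u=\tilde\beta$ shows that equality holds at $x=\hat\lambda$, as a limit if $\hat\lambda=0$. So $\hat\lambda$ minimizes $J$, and if $\hat\lambda>0$ then $\tilde\beta$ is a LASSO solution there.

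Fix $\eta\in(0,1)$, and let $x_\pm=(1\pm\eta)\lambda(\xi)$. Both penalties satisfy (A3). Theorem 4.1.1(i) and the last inequality in (3.1) give
$$\frac{\mu R_{x_+}}{x_+}\le(1+\eta)^{-1/(\gamma-1)}+o_P(1),\qquad\frac{\mu R_{x_-}}{x_-}\ge(1-\eta)^{-1/(\gamma-1)}-o_P(1).$$
So w.h.p. $J'(x_-)<0<J'(x_+)$, and $x_-<\hat\lambda<x_+$. ∎

## 5. REGULARLY VARYING ERRORS

We return to random noise and assume:

**(R1)** The $\xi_i$ are i.i.d. and independent of $X$. The tail $R(t)=P\{|\xi_1|>t\}$ is regularly varying of order $-\alpha$, where $\alpha\in(1,2)$ and $\alpha\ne\gamma'$.

**(R2)** $p=n^{a+o(1)}$, where $1<a<\gamma/2$.

Choose $b_n=n^{1/\alpha+o(1)}$ with $nR(b_n)\to1$, and put
$$\nu=\max(\alpha,\gamma'),\qquad\zeta=\frac{a-1}{\gamma-2},\qquad\theta_*=\frac1\alpha-\Big(\frac2\nu-1\Big)\zeta.$$
Then $h=n^{\zeta+o(1)}$ and $0<\zeta<1/2<\theta_*<1/\alpha$.

### 5.1 The Oracle

The oracle's error is $(X_S^TX_S)^{-1}X_S^T\xi$. By Breiman's lemma and the stable central limit theorem [17], $n/b_n$ times this error has a nondegenerate symmetric $\alpha$-stable limit. Its exact order is therefore $b_n/n$.

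For the LASSO, define the deterministic scale
$$\sigma_n^2=\begin{cases}\kappa\,T^2nR(T),&\alpha>\gamma',\\[2pt] T^{2-\gamma'}b_n^{\gamma'}/\gamma,&\alpha<\gamma',\end{cases}\qquad\kappa=2\int_0^\infty(t+t^{\gamma-1})^{1-\alpha}\,dt.$$

**Lemma 5.1.1.** *Assume (R1) and (R2), and let $\lambda=n^{\theta+o(1)}$ with $\zeta<\theta<1/\alpha$. If $\alpha>\gamma'$, then $\sigma/\sigma_n\to1$ in probability. If $\alpha<\gamma'$, then $\sigma^2/\sigma_n^2\rightsquigarrow2V$, where*
$$Ee^{-uV}=\exp\big(-\Gamma(1-\alpha/\gamma')u^{\alpha/\gamma'}\big).$$
*In both cases $T/\sigma\to0$ in probability, and*
$$\lambda/\sigma=n^{\nu(\theta-\theta_*)/2+o_P(1)}.\tag{5.1}$$

*Proof.* Both $T$ and $b_n/T$ grow like positive powers of $n$. Also, $g(y)\le C\min(y^2,|y|^{\gamma'})$, and $g(y)\sim(2/\gamma)|y|^{\gamma'}$ at infinity.

Suppose $\alpha>\gamma'$. Karamata's theorem and Potter's bounds [17] give
$$\frac{Eg(\xi_1/T)}{R(T)}\to\int_0^\infty g'(y)y^{-\alpha}\,dy=\kappa,$$
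where we substitute $y=t+t^{\gamma-1}$. Divide $\sum g(\xi_i/T)$ by $nR(T)$. The part with $|\xi_i|\le MT$ has variance $O(1/(nR(T)))\to0$. The mean of the other part is asymptotically as small as we like when $M$ is large. This proves the first claim.

Suppose $\alpha<\gamma'$. Then $b_n^{-\gamma'}\sum|\xi_i|^{\gamma'}\rightsquigarrow V$. For fixed $M$, Karamata's theorem gives
$$E\sum_i|\xi_i|^{\gamma'}1\{|\xi_i|\le MT\}=O\big(nT^{\gamma'}R(T)\big)=o(b_n^{\gamma'}).$$
So $g(y)$ may be replaced by $(2/\gamma)|y|^{\gamma'}$, which proves the second claim.

In either case $\sigma/T=(b_n/T)^{\nu/2}n^{o_P(1)}$, and the remaining claims follow. ∎

**Theorem 5.1.2.** *Assume (A1), (R1) and (R2). In (i) and (ii), let $\lambda=n^{\theta+o(1)}$ be deterministic, with $\theta_*<\theta<1/\alpha$.*

*(i) We have*
$$\hat\beta_S-\beta_S=-\frac\lambda n\big(e+o_P(1)\big),\qquad\|\hat\beta-\beta\|_\infty=O_P(\lambda n^{1/\gamma-1}).$$

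*(ii) If also $a+\nu(\theta-\theta_*)/2<\gamma/2$, then*
$$\frac{n(\hat\beta_S-\beta_S)+\lambda e}{\sigma_n}\rightsquigarrow Z.$$
*For $\alpha>\gamma'$, $Z\sim N(0,I_s)$. For $\alpha<\gamma'$, $Z$ is stable of index $2\alpha/\gamma'$, with*
$$E\exp(i\langle t,Z\rangle)=\exp\big(-\Gamma(1-\alpha/\gamma')\|t\|^{2\alpha/\gamma'}\big).$$

*(iii) Let $\tilde\beta$ solve (4.3) with $\log n\ll\mu=n^{o(1)}$. Then*
$$\|\tilde\beta_S-\beta_S\|=n^{\theta_*-1+o_P(1)}.$$
*If $\mu$ also exceeds every power of $\log n$, for example if $\mu=\exp\sqrt{\log n}$, then*
$$\frac{n(\tilde\beta_S-\beta_S)}{\|Y-X\tilde\beta\|}+\mu\operatorname{sign}\tilde\beta_S\rightsquigarrow N(0,I_s).$$

*Proof.* Condition on $\xi$. By passing to almost surely convergent subsequences, we may apply Section 4 whenever its hypotheses hold in probability.

Lemma 5.1.1 gives (A3), so Theorem 4.1.1 and $k\le n$ prove (i).

The extra inequality in (ii) gives (A4), by (5.1). The conditional law of $(n(\hat\beta_S-\beta_S)+\lambda e)/\sigma$ then converges to $N(0,I_s)$ in probability. This vector is therefore asymptotically independent of $\sigma/\sigma_n$. By Lemma 5.1.1, $Z$ is standard normal in the first case. In the second it is $\sqrt{2V}$ times an independent standard normal vector, with characteristic function $E\exp(-V\|t\|^2)$.

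For (iii), the left side of (4.4) decreases in $\lambda$. Applying (5.1) at $\lambda=n^{\theta_*\pm\eta}$, for small $\eta>0$, shows that $\lambda(\xi)=n^{\theta_*+o_P(1)}$. Now apply Theorem 4.2.1. The stronger assumption on $\mu$ implies (A4). ∎

**Remark 5.1.3.** The extra inequality in (ii) holds whenever $\theta$ is close to $\theta_*$, and it holds for all admissible $\theta$ if $a\le\gamma/2-1/4$. Part (iii) gives confidence intervals for the nonzero coefficients that are shorter than the oracle's error by a power of $n$.

**Remark 5.1.4.** If $\theta+1/\gamma<1/\alpha$, part (i) beats the oracle in the maximum norm over all $p$ coordinates. Such a $\theta$ exists when $\gamma>2\alpha/(2-\alpha)$ and $a$ is close enough to $\gamma/2$.

### 5.2 The Critical Penalty

The exponent $\theta_*$ is also the point at which the selected model reaches size $n^{1-o(1)}$.

**Proposition 5.2.1.** *Assume (A1), (R1) and (R2).*

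*(i) If $\lambda=n^\theta$ with $\theta_*<\theta<1/\alpha$, then for some $\eta>0$, w.h.p. $\hat\beta$ has at most $n^{1-\eta}$ nonzero coordinates. However, $\|\hat\beta-\beta\|_1\to\infty$ in probability.*

*(ii) For every $\eta>0$, w.h.p. every solution at every penalty in $(0,n^{\theta_*}]$ has at least $n^{1-\eta}$ nonzero coordinates.*

*Proof.* (i) The first claim follows from (2.1), (2.2) and (5.1).

For the second, the number of rows with $|\xi_i|>T$ is $(1+o_P(1))nR(T)$, and on these rows $|\psi|^\gamma\ge g/C$. By Karamata's theorem and Chebyshev's inequality, the other rows contribute at most $CnR(T)$ to $\sum g(\xi_i/T)$ w.h.p. Thus $G(\rho)\ge\sigma^2/C$, and Theorem 4.1.1(iii) gives w.h.p.
$$\|\hat\beta\|_1\ge\frac{\sigma^2}{C\lambda}=n^{\theta-\nu(\theta-\theta_*)+o_P(1)}.\tag{5.2}$$
The exponent is positive, since $\nu(\theta-\theta_*)<(2-\nu)\zeta<1/2<\theta$.

(ii) Choose $\theta\in(\theta_*,1/\alpha)$ with $\nu(\theta-\theta_*)<\eta$, and let $T$ and $\sigma$ correspond to $\lambda=n^\theta$. Lowering the penalty cannot decrease the $\ell^1$ norm of a solution or increase its residual norm. So w.h.p. the error $u$ of any solution at a smaller penalty satisfies
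$$\|u\|_1\ge\sigma^2/(C\lambda),\qquad\|\xi-Xu\|\le2\sigma.$$
On $N=\{i:|\xi_i|\le T\}$ we have $\|\xi_N\|\le2\sigma$, so $\|(Xu)_N\|\le4\sigma$.

Suppose that $u$ has $m\le n^{1-\eta}+s$ nonzero coordinates. Then (1.2) gives $\|u\|_1^2\le m\|u\|^2\le Cm\sigma^2/n$. Hence
$$m\ge\frac{n\sigma^2}{C\lambda^2}=n^{1-\nu(\theta-\theta_*)+o_P(1)},$$
which contradicts the choice of $\theta$. ∎

## 6. CONCLUSIONS

Under infinite variance, least squares on the true support does not bound what the LASSO can achieve. For i.i.d. symmetric designs with power tails of index $\gamma>4$ and $p=n^{a+o(1)}$, $1<a<\gamma/2$, the irrelevant columns replace the squared loss by $\ell$. For the penalties in Theorem 5.1.2, the rate on the support improves by a power of $n$. Under the condition in part (ii) of that theorem, the index of the limit law rises from $\alpha$ to $\min(2,2\alpha/\gamma')$.

The price is a large number of small false coefficients. The gain can extend to the maximum norm, but Proposition 5.2.1 shows that it does not extend to the $\ell^1$ norm used in [9]. We have not determined the error on the support for penalties of smaller polynomial order than $n^{\theta_*}$, and we have not treated growing supports or correlated regressors.
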